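\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A likelihood ratio proof for active learning with variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When labels are expensive, a classifier can be trained by labeling one subject at a time until its coefficients are known to a prescribed precision. Wang, Kwon and Chang proposed such a procedure for logistic models with variable selection. Their main theorem gives its limiting sample size, coverage probability, expected sample size and number of selected variables. We give a short, self-contained proof based on the likelihood ratio martingale. It needs no prior consistency theorem, no martingale central limit theorem and no verification of Anscombe's condition. Once the sample size is correctly normalized, three of the four conclusions follow under weaker assumptions than the original ones. The conclusion on the expected sample size is false under the printed assumptions, as we show by an example. We prove it under an integrability condition on the design, which holds whenever the covariates are bounded and the information grows linearly, with non-random constants.
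\end{abstract}

\section{Introduction}

In many classification problems the covariates are already on file and the labels have to be paid for. An active learning procedure uses the labels bought so far to decide whom to label next and when to stop. The design is then adaptive and the sample size is random, and the analysis of the fitted model has to allow for both.

A natural time to stop is when a confidence set has become small enough. \citet{CR65} gave the asymptotic theory of this rule for a mean. \citet{CM92} treated logistic regression with independent observations, \citet{Chang01} treated generalized linear models with adaptive designs, and \citet{WC13} added variable selection in linear models through an adaptive shrinkage estimate (ASE). \citet{WKC19} combined these ideas in an active learning procedure for binary classification. Their Theorem~3 is the subject of this paper.

Their argument has several layers. Strong consistency and a rate for the maximum likelihood estimate (MLE) are taken from \citet{CHY99}. Asymptotic normality at non-random sample sizes is carried over to random ones by the method of \citet{Anscombe52}, whose continuity condition is to be checked with the H\'ajek--R\'enyi inequality. The remaining steps are referred to \citet{WC13} and \citet{Chang01}. Related papers follow the same plan: \citet{CP11} use Anscombe's condition and the last-time method of \citet{Chang99}, and \citet{CWC19} use Anscombe's condition for generalized estimating equations.

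We replace these layers by two uses of the likelihood ratio martingale. Its maximal inequality gives one integrable random variable that controls existence of the MLE, its rate, the selected variables and the expected sample size. Optional stopping gives the normal limit directly at the stopping time, so non-random sample sizes never have to be studied.

The printed theorem needs two corrections. First, its statements about the sample size presuppose that the information matrix is normalized by $n$. We state them for a general normalization, as \citet{CWC19} do for the almost sure limit. Second, its assumptions are all almost sure or in probability, and they allow the expected sample size to be infinite. That one conclusion therefore cannot be proved as printed, and we prove it under an added condition on the design.

The individual tools are known. The comparison of logistic information matrices is the self-concordance property of \citet{Bach10}, which \citet{Faury20} combined with exponential martingales for bandits. Summing countably many exponential maximal inequalities goes back to \citet{DR67}, and the resulting random variable plays the role of the last time in \citet{Chang99}. Locating the MLE by concavity is as in \citet{FK85}. They and \citet{Sweeting80} also obtain normal limits by a change of measure at non-random times. We do so with the likelihood ratio identity of \citet{Wald47} at a stopping time; see \citet{LS83} for an earlier normal limit at a stopping time based on information. The comparison of the last two stages is from \citet{CR65}. Our contribution is the short proof assembled from these tools and the corrected statement on the expected sample size.

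Section~2 describes the estimate and states two lemmas. Section~3 discusses subject selection and states the theorem. Section~4 gives the counterexample and Section~5 concludes. The proofs are in the Appendix.

\section{Method}

We use the model and estimate of \citet{WKC19}. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the usual order on symmetric matrices.

\subsection{Logistic model and shrinkage estimate}

Let $\{\mathcal F_n\}$ be a filtration. The covariate $x_i\in\mathbb R^p$ is $\mathcal F_{i-1}$-measurable, the label $y_i\in\{0,1\}$ is $\mathcal F_i$-measurable, and
\begin{equation}\label{model}
P(y_i=1\mid\mathcal F_{i-1})=\mu(x_i^T\beta_0),\qquad \mu(t)=\frac{e^t}{1+e^t}.
\end{equation}
The set $J_0=\{j:\beta_{0j}\ne0\}$ of effective variables has size $p_0\ge1$. The log-likelihood, the score at $\beta_0$ and the information matrix are
\[
\ell_n(b)=\sum_{i=1}^n\{y_ix_i^Tb-\log(1+e^{x_i^Tb})\},\quad
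M_n=\nabla\ell_n(\beta_0),\quad
H_n(b)=\sum_{i=1}^n\dot\mu(x_i^Tb)x_ix_i^T .
\]
Write $H_n=H_n(\beta_0)$, with extreme eigenvalues $\nu_{\min}(n)$ and $\nu_{\max}(n)$, and let $K_n=\max_{i\le n}\|x_i\|$. The MLE $\tilde\beta_n$ is the maximizer of $\ell_n$, when there is exactly one.

Put $L_n=\nu_{\min}(n)/\log\nu_{\max}(n)$. The tuning constants $\epsilon,\gamma>0$, $0<\delta<1/2$ and the non-random sequence $\lambda_n>0$ are chosen so that, almost surely,
\begin{equation}\label{tuning}
L_n^{1/2}\lambda_n\to0\quad\text{and}\quad L_n^{1/2+\gamma\delta}\lambda_n\to\infty .
\end{equation}
Variable $j$ is selected when $L_n^{1/2}\lambda_n|\tilde\beta_{nj}|^{-\gamma}<\epsilon$. The selected set is thus
\[
J_n=\{j:|\tilde\beta_{nj}|>t_n\},\qquad t_n=(L_n^{1/2}\lambda_n/\epsilon)^{1/\gamma}.
\]
Its size is $\hat p_0(n)$. The ASE $\hat\beta_n$ agrees with $\tilde\beta_n$ on $J_n$ and is zero elsewhere.

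We impose two conditions on the design.
\begin{itemize}
\item[] \emph{(C1)} $H_n/\rho_n\to\Sigma$ almost surely, where $0<\rho_n\uparrow\infty$ and the positive definite matrix $\Sigma$ are non-random.
\item[] \emph{(C2)} Almost surely, $K_n\le\rho_n^{1/3}$ for all large $n$.
\end{itemize}
These follow from the assumptions of \citet{WKC19}, which are $\sup_i\|x_i\|<\infty$ almost surely and three conditions (A1)--(A3). Condition (A1) is a moment bound on the errors, automatic for binary labels. Condition (A2) asks that $\nu_{\min}(n)\to\infty$ and $L_n\to\infty$ almost surely. Condition (A3) asks for the convergence in (C1), and for non-random matrices $B_n$ such that $B_n^{-1}H_n^{1/2}\to I_p$ and $\max_{i\le n}\|B_n^{-1}\dot\mu(x_i^T\beta_0)x_i\|\to0$ in probability.

Fix any $c>0$ such that the eigenvalues of $\Sigma$ lie in $(c,1/c)$. Call stage $n$ \emph{regular} if
\[
c\rho_nI_p\preceq H_n\preceq c^{-1}\rho_nI_p\quad\text{and}\quad K_n\le\rho_n^{1/3},
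\]
and put
\[
D=\sup\{\rho_n:\text{stage $n$ is not regular}\},\qquad\sup\emptyset=0 .
\]
The variable $D$ measures how long the design takes to settle. It is finite almost surely under (C1) and (C2). Finally, fix $\theta$ with $\max(\delta,1/3)<\theta<1/2$ and put $r_n=\rho_n^{-\theta}$.

\begin{lemma}\label{lem1}
Assume \eqref{model}, \eqref{tuning}, (C1) and (C2). There are a non-random $n_1$ and a random variable $G\ge0$ with $E(G)<4p$ such that, at every regular stage $n\ge n_1$ with $\rho_n>G$, the MLE exists and
\[
\|\hat\beta_n-\beta_0\|\le\|\tilde\beta_n-\beta_0\|\le r_n,\qquad J_n=J_0 .
\]
\end{lemma}

Thus the noise in the labels delays correct estimation and selection only by an integrable amount. Any longer delay is due to the design.

\subsection{The score at a random sample size}

\begin{lemma}\label{lem2}
Assume \eqref{model}. Let $N=N_d$, $d>0$, be finite stopping times such that $d^2H_N\to\Gamma$ and $dK_N\to0$ almost surely as $d\to0$, where $\Gamma$ is non-random. Then $dM_N\to\mathcal N(0,\Gamma)$ in distribution.
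\end{lemma}

Anscombe's method applies to random indices that may depend on future observations. The sample size of a learning procedure is a stopping time, and using this fact is what removes the need for his condition.

\section{Subject selection and stopping criterion}

\subsection{Selection of subjects}

The theorem below allows any way of choosing $x_{n+1}$ from the past, and only its statement on the expected sample size involves $D$. Suppose that $\rho_n=n$ and that, for an initial sample size $n_0$ and non-random $K,c'>0$,
\begin{equation}\label{linear}
\sup_i\|x_i\|\le K\quad\text{and}\quad\nu_{\min}(n)\ge c'n\quad(n\ge n_0).
\end{equation}
Then for small $c$ every stage $n\ge\max(n_0,K^3)$ is regular, so $D$ is bounded.

The proof in \citet{WKC19} begins by asserting that their selection rule makes $\nu_{\min}(n)$ grow linearly. At stage $n\ge n_0$ that rule ranks the candidates $x$ in the current pool by
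\[
\det\{H_n(b_n)+\dot\mu(x^Tb_n)xx^T\},
\]
where $b_n$ is the current estimate. It keeps the best $m_n\ge1$ candidates and picks one of them by uncertainty sampling. For asymptotic purposes the pool must never run out. The next proposition gives conditions under which the assertion holds. It is not used in the proof of the theorem.

\begin{proposition}\label{prop}
Suppose there are non-random $K,\kappa>0$ such that (a) the initial covariates, all candidates and all $b_n$ have norm at most $K$; (b) $\sum_{i\le n_0}x_ix_i^T\succeq\kappa I_p$; and (c) at every stage and for every unit vector $u$, at least $m_n$ candidates satisfy $(u^Tx)^2\ge\kappa$. Then \eqref{linear} holds.
\end{proposition}

The bound on $b_n$ can be enforced by projecting the estimate onto a fixed ball for the ranking step only, and taking $b_n=0$ when the estimate is undefined.

\subsection{Stopping criterion and main theorem}

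Let $V_n$ be the $J_n\times J_n$ block of $H_n(\hat\beta_n)^{-1}$, and put $\nu_n=\rho_n\|V_n\|$. For $0<\alpha<1$, let $a_n^2$ be the $1-\alpha$ quantile of $\chi^2_{\hat p_0(n)}$. Given a precision $d>0$, the procedure stops at
\begin{equation}\label{stop}
N=N_d=\inf\{n\ge n_0:\ a_n^2\nu_n\le d^2\rho_n\}.
\end{equation}
Sampling continues at any stage where these quantities are undefined, that is, where there is no MLE, $\nu_{\max}(n)\le1$, or $J_n$ is empty. The reported confidence set is
\[
R_N=\{z\in\mathbb R^p:\ S_N(z)\le d^2\rho_N/\nu_N\ \text{ and }\ z_j=0\text{ for }j\notin J_N\},
\]
where $S_n(z)=(z-\hat\beta_n)_{J_n}^TV_n^{-1}(z-\hat\beta_n)_{J_n}$. It is an ellipsoid whose longest axis has length $2d$. These are the rule and the set of \citet{WKC19}, who write $\tilde\Sigma_{11}(n)$ for $V_n^{-1}$.

Let $a^2$ be the $1-\alpha$ quantile of $\chi^2_{p_0}$, and let $\nu$ be the largest eigenvalue of the $J_0\times J_0$ block of $\Sigma^{-1}$.

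\begin{theorem}\label{main}
Assume \eqref{model}, \eqref{tuning}, (C1) and (C2). Then $N<\infty$ almost surely, and as $d\to0$,
\begin{itemize}
\item[(i)] $d^2\rho_N/(a^2\nu)\to1$ almost surely;
\item[(ii)] $P(\beta_0\in R_N)\to1-\alpha$;
\item[(iii)] $d^2E(\rho_N)/(a^2\nu)\to1$, provided that $E(D)<\infty$;
\item[(iv)] $\hat p_0(N)\to p_0$ almost surely, and $E\{\hat p_0(N)\}\to p_0$.
\end{itemize}
\end{theorem}

For $\rho_n=n$ these are the four conclusions of \citet[Theorem~3]{WKC19}. That theorem has $N$ in place of $\rho_N$ for every normalization. This cannot be meant literally, since doubling $\rho_n$ doubles $\nu$ and leaves $N$ unchanged.

Parts (i), (ii) and (iv) use no assumption beyond the original ones, and they allow unbounded covariates. For $\rho_n=n$, the proviso in (iii) holds under \eqref{linear}, and hence in the setting of Proposition~\ref{prop}. The next section shows that it cannot be omitted.

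\section{An example with infinite expected sample size}

Take $p=1$, $\beta_0=1$ and $x_1=1$. Then use $x_i=0$ up to the first time $T\ge2$ at which the ones outnumber the zeros among $y_2,\dots,y_T$, and use $x_i=1$ for $i>T$. Labels at $x_i=0$ are fair coin tosses, so $T-1$ is the time a simple symmetric random walk takes to reach $1$. Hence $T<\infty$ almost surely and $E(T)=\infty$.

Here $|x_i|\le1$ and $H_n=\dot\mu(1)\{1+(n-T)^+\}$. Conditions (A1)--(A3) hold with $\rho_n=n$, $\Sigma=\dot\mu(1)$ and $B_n=(n\Sigma)^{1/2}$, and \eqref{tuning} holds with $\lambda_n=n^{-(1+\gamma\delta)/2}$. We even have $\inf_n\nu_{\min}(n)/n>0$ almost surely.

For $n\le T$, however, the likelihood equation is $\mu(b)=y_1$, which has no root. Thus $N>T$, and $E(N)=\infty$ for every $d$. Substituting another estimate at these stages does not help: $H_n(b)\le1/4$ for all $b$, so the inequality in \eqref{stop} still fails for $n\le T$ when $d^2<4a^2$.

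\section{Conclusion}

The asymptotic properties of the procedure of \citet{WKC19} follow from a maximal inequality and optional stopping for the likelihood ratio. The almost sure sample size, the coverage and the selected variables require only that the design settles eventually. The limit of the expected sample size follows when the settling time also has a finite mean. We have verified this for the D-criterion with uncertainty sampling when the pool is bounded and well spread and the estimate used for ranking is bounded. We make no claim about $E(D)$ when that estimate is unrestricted.

\section*{Appendix A.}

We use three standard results.
\begin{itemize}
\item A positive martingale with mean one ever exceeds $t$ with probability at most $1/t$ \citep{Ville39}.
\item If $\sigma$ is a finite stopping time and a martingale satisfies $\sup_nE(X_{n\wedge\sigma}^2)\le C$, then $E(X_\sigma)=E(X_0)$ and $E(X_\sigma^2)\le C$ (optional stopping).
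\item If $E\exp(h^TZ_d)\to\exp(h^T\Gamma h/2)$ for every $h$, then $Z_d\to\mathcal N(0,\Gamma)$ in distribution (\citealp{Curtiss42}, with the Cram\'er--Wold device).
\end{itemize}

Since $|(\log\dot\mu)'|=|1-2\mu|\le1$, we have for all $h\in\mathbb R^p$
\begin{equation}\label{H}
e^{-K_n\|h\|}H_n\preceq H_n(\beta_0+h)\preceq e^{K_n\|h\|}H_n .
\end{equation}
Define $Q_n(h)$ by writing the likelihood ratio as
\[
\Lambda_n(h)=\exp\{\ell_n(\beta_0+h)-\ell_n(\beta_0)\}=\exp\{h^TM_n-Q_n(h)\}.
\]
Taylor's formula and \eqref{H} give
\begin{equation}\label{Q}
e^{-K_n\|h\|}\,h^TH_nh\le2Q_n(h)\le e^{K_n\|h\|}\,h^TH_nh .
\end{equation}
The factor $\Lambda_n(h)/\Lambda_{n-1}(h)$ is the ratio of the conditional probabilities of $y_n$ under $\beta_0+h$ and under $\beta_0$. So for each fixed $h$, $\Lambda_n(h)$ is a positive martingale with $\Lambda_0(h)=1$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem1}}:
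For $k\ge1$, let $A_k$ be the event that $\Lambda_n(u/k)>k^4$ for some $n$ and one of the $2p$ signed coordinate vectors $u$. Ville's inequality gives $P(A_k)\le2pk^{-4}$, so
\[
G=\sum_{k\ge1}k^2\,\mathbf 1_{A_k}\quad\text{satisfies}\quad E(G)<4p .
\]
Let $n$ be a regular stage with $\rho_n>G$ and $\rho_n\ge c^{-2}>1$, and take $k=\lceil\rho_n^{1/2}\rceil$. Then $k^2>G$, so $A_k$ does not occur. Also $K_n\le k$, so \eqref{Q} gives $Q_n(u/k)\le2/c$. Hence $u^TM_n\le k(4\log k+2/c)$ for each signed coordinate vector $u$. Since $K_nr_n\le1$, the lower bound in \eqref{Q} now gives, for all $h$ with $\|h\|=r_n$,
\[
\ell_n(\beta_0+h)-\ell_n(\beta_0)\le r_n\Big\{\sqrt p\,k(4\log k+2/c)-\frac{c}{2e}\,\rho_n^{1-\theta}\Big\}.
\]
The right side is non-random, and it is negative for large $n$ because $\theta<1/2$. The function $\ell_n$ is strictly concave at a regular stage, so it then has a unique maximizer, and $\|\tilde\beta_n-\beta_0\|\le r_n$.

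It remains to place the threshold $t_n$. Put $\bar L_n=\rho_n/\log\rho_n$. At regular stages with $\rho_n\ge c^{-2}$ we have $c/2\le L_n/\bar L_n\le2/c$. Almost surely all late stages are regular, so \eqref{tuning} also holds for the non-random sequence $\bar L_n$. Thus $\bar t_n=(\bar L_n^{1/2}\lambda_n/\epsilon)^{1/\gamma}$ satisfies $\bar t_n\to0$ and $\bar L_n^\delta\bar t_n\to\infty$, whence $\bar t_n/r_n\to\infty$. At the same stages $t_n/\bar t_n$ lies between two positive constants. Therefore, at all regular stages beyond a non-random index,
\[
r_n<t_n<\min_{j\in J_0}|\beta_{0j}|-r_n .
\]
Together with $\|\tilde\beta_n-\beta_0\|\le r_n$, this gives $J_n=J_0$. Setting the coordinates outside $J_0$ to zero cannot increase the distance to $\beta_0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}}:
Because $x_{n+1}$ is $\mathcal F_n$-measurable,
\[
\sigma=N\wedge\inf\{n\ge0:\ d^2\tr H_{n+1}>1+\tr\Gamma\ \text{ or }\ dK_{n+1}>1\}
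\]
is a stopping time. Both $\tr H_n$ and $K_n$ are nondecreasing, so almost surely $\sigma=N$ for all small $d$. Fix $h$. For $n\le\sigma$, \eqref{Q} gives
\[
0\le Q_n(dh)\le C_h:=(1+\tr\Gamma)\|h\|^2e^{\|h\|},
\]
and the same bound for $2h$ gives
\[
\Lambda_n(dh)^2\le\exp(2dh^TM_n)\le e^{C_{2h}}\Lambda_n(2dh).
\]
Hence $E\{\Lambda_{n\wedge\sigma}(dh)^2\}\le e^{C_{2h}}$ for all $n$ and $d$. By optional stopping, $\Lambda_\sigma(dh)$ has mean one and second moment at most $e^{C_{2h}}$. By \eqref{Q}, $Q_\sigma(dh)\to q:=h^T\Gamma h/2$ almost surely and boundedly. The Cauchy--Schwarz inequality now gives
\[
E\exp(dh^TM_\sigma)-e^q=E\big[\Lambda_\sigma(dh)\{e^{Q_\sigma(dh)}-e^q\}\big]\to0 .
\]
So $dM_\sigma\to\mathcal N(0,\Gamma)$ in distribution, and $P(\sigma=N)\to1$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}:
Take $n_1\ge n_0$ in Lemma~\ref{lem1}, with $\rho_{n_1}\ge1$. Call a stage $n\ge n_1$ \emph{good} if $\rho_n>D+G$. Lemma~\ref{lem1} applies at every good stage, and almost surely all late stages are good. Since $K_nr_n\to0$, \eqref{H} and (C1) show that, almost surely,
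\begin{equation}\label{unif}
H_n(b)/\rho_n\to\Sigma\quad\text{uniformly over }\|b-\beta_0\|\le r_n .
\end{equation}
Hence $\nu_n\to\nu$, and $a_n^2=a^2$ for large $n$. Moreover $\|H_n-H_{n-1}\|\le K_n^2=o(\rho_n)$, so (C1) forces $\rho_n/\rho_{n-1}\to1$.

\emph{Parts (i) and (iv).} Since $a_n^2\nu_n$ converges and $\rho_n\to\infty$, $N$ is finite. Since $a_n^2\nu_n>0$ wherever it is defined, $N\to\infty$ as $d\to0$. For small $d$ the stages $N-1$ and $N$ are therefore good, and \eqref{stop} gives
\[
a^2\nu_N\le d^2\rho_N<a^2\nu_{N-1}\,\rho_N/\rho_{N-1}.
\]
This proves (i). Also $J_N=J_0$ for small $d$, and $\hat p_0(N)\le p$, so (iv) follows by bounded convergence.

\emph{Part (ii).} By (i), (C1) and (C2), Lemma~\ref{lem2} applies with $\Gamma=a^2\nu\Sigma$. The likelihood equation reads
\[
M_N=\bar H(\tilde\beta_N-\beta_0),\qquad\bar H=\int_0^1H_N\{\beta_0+s(\tilde\beta_N-\beta_0)\}\,\mathrm ds .
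\]
By \eqref{unif} and (i), both $d^2\bar H$ and $d^2H_N(\hat\beta_N)$ tend to $\Gamma$. Thus $(\tilde\beta_N-\beta_0)/d\to\mathcal N(0,\Gamma^{-1})$ in distribution, while $V_N/d^2$ tends to the $J_0\times J_0$ block of $\Gamma^{-1}$. As $P(J_N=J_0)\to1$, Slutsky's theorem gives $S_N(\beta_0)\to\chi^2_{p_0}$ in distribution. When $J_N=J_0$, the set $R_N$ covers $\beta_0$ exactly if $S_N(\beta_0)\le d^2\rho_N/\nu_N$. This bound tends to $a^2$, which proves (ii).

\emph{Part (iii).} At a good stage, \eqref{H} gives $H_n(\hat\beta_n)\succeq e^{-1}c\rho_nI_p$, so $a_n^2\nu_n\le a^2e/c$. Suppose $N>n_1$. If stage $N-1$ is good, then $d^2\rho_{N-1}<a^2e/c$ because sampling did not stop there. Otherwise $\rho_{N-1}\le D+G$. With $C=\sup_{n\ge2}\rho_n/\rho_{n-1}<\infty$, we conclude that in all cases
\[
d^2\rho_N\le\rho_{n_1}+C(a^2e/c+D+G)\qquad(0<d\le1).
\]
The right side is integrable when $E(D)<\infty$, so (iii) follows from (i) by dominated convergence. \qed

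\medskip
\noindent\textbf{Proof of Proposition \ref{prop}}:
We follow the growth of the determinant, as is usual for Wynn-type design algorithms; see \citet{FGS21} for the adaptive case with a compact parameter set. Let $W_n=\sum_{i\le n}x_ix_i^T$ have smallest eigenvalue $\omega_n$, and put $g_n=(\det W_n)^{1/p}$. Then $g_n\ge\omega_n\ge\kappa$ for $n\ge n_0$. By (a), all weights $\dot\mu(x^Tb_n)$ and $\dot\mu(x^T\beta_0)$ lie in $[w,1]$ for a non-random $w>0$.

By the identity $\det(A+vv^T)=(1+v^TA^{-1}v)\det A$, the candidates are ranked by $s(x)=\dot\mu(x^Tb_n)\,x^TH_n(b_n)^{-1}x$, and
\[
w\,x^TW_n^{-1}x\le s(x)\le w^{-1}x^TW_n^{-1}x .
\]
Applying (c) to an eigenvector for $\omega_n$ gives $m_n$ candidates with $s(x)\ge w\kappa/g_n$. Every retained candidate then satisfies this inequality. So $x_{n+1}^TW_n^{-1}x_{n+1}\ge\eta/g_n$, where $\eta=w^2\kappa\le g_n$. By concavity of $t\mapsto(1+t)^{1/p}$ on $[0,1]$,
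\[
g_{n+1}\ge g_n(1+\eta/g_n)^{1/p}\ge g_n+(2^{1/p}-1)\eta .
\]
Thus $g_n\ge c_1n$ for $n\ge n_0$, with a non-random $c_1>0$. Since $\|W_n\|\le K^2n$,
\[
\nu_{\min}(n)\ge w\omega_n\ge w\,g_n^p/(K^2n)^{p-1}\ge wc_1^pK^{2-2p}\,n ,
\]
which is \eqref{linear}. \qed

\end{document}
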